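# The eigenvalues of processes with a given local regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive functional principal components analysis describes random curves both by their local Hölder exponent and constant, and by the eigenvalues of their covariance operator. We determine exactly which combinations can occur. A sequence is the spectrum of a process with a prescribed, possibly varying, local regularity if and only if its tail sums decrease at most polynomially fast and stay below an explicit envelope, up to a polynomially small relative error. The process can be taken Gaussian, with an injective covariance operator and any finite number of prescribed Lipschitz eigenfunctions. The envelope is the sharp worst-case error of a principal components approximation, and all processes attaining it have asymptotically the same principal subspaces. For constant regularity, we also find the exact range of eigenvalue decay exponents allowed by a given remainder in the regularity condition.

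## 1 Introduction

### 1.1 Motivation

Wang, Patilea and Klutchnikoff (2023) choose the bandwidths for functional principal components analysis (FPCA) by minimizing risk bounds with two kinds of ingredients. The first is the local regularity of the process, described by functions $H$ and $L$ such that $\mathbb E(X_u-X_v)^2\approx L_t^2|u-v|^{2H_t}$ near $t$. The second consists of the eigenvalues $\lambda_j$ and the eigenfunctions. They note that a decay $j^{-\nu}$ corresponds to $H=(\nu-1)/2$ under additional conditions, which they do not impose. This leaves a basic question about their class $\mathcal X(H,L)$. Which sequences are the eigenvalues of one of its members?

Earlier work gives either upper bounds on the order of the eigenvalues, or asymptotics under global assumptions. Upper bounds for positive definite Hölder kernels go back to Reade (1983) and Kühn (1987). Two-sided bounds hold under the Sacks–Ylvisaker conditions, which also constrain the covariance away from the diagonal (Ritter, Wasilkowski and Woźniakowski, 1995). Precise asymptotics are known for fractional Brownian motion (Bronski, 2003; Chigansky and Kleptsyna, 2018), and Karol and Nazarov (2021) obtained the leading term for multifractional processes. Under purely local assumptions, Hashorva, Lifshits and Seleznjev (2015) studied piecewise constant approximation. In statistics, eigenvalue decay and spacing are usually separate hypotheses (Hall and Horowitz, 2007; Zhou, Wei and Yao, 2022). We know of no earlier description of the spectra of a local regularity class.

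We give a necessary and sufficient condition, for every pair $(H,L)$ whose class is not empty. It has three consequences: (i) $H$ and $L$ determine the worst-case residual variance of FPCA, including the constant; (ii) a power-law spectrum only bounds the regularity from above, and the curves can be much rougher than it suggests; (iii) local regularity guarantees no eigenvalue gaps.

The condition is a form of majorization, as in the Schur–Horn theorem (see Kaftal and Weiss, 2010), and our packing lemma adapts the inductive proof of that theorem by Chan and Li (1983). Here, however, we must match the increments uniformly at all locations and small scales, rather than the diagonal of a matrix. Letting distant frequencies share a coordinate is an idea from the approximation of helices (Kahane, 1981; Assouad, 1983; Talagrand, 1992). Random rotations are used as in Johnson and Lindenstrauss (1984). Our lower bound uses the trace argument of Welch (1974); see also Alon (2009).

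Section 2 introduces the envelope and the construction. Section 3 states the results, and Section 4 gives examples. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Local regularity and residual variance

Let $H$ and $L$ be functions on $[0,1]$ with values in compact subsets of $(0,1)$ and $(0,\infty)$. For a square-integrable process $X$, put $\theta(u,v)=\mathbb E(X_u-X_v)^2$. Given $\beta>0$, write $X\in\mathcal X_\beta(H,L)$ if there are constants $S\ge0$ and $\Delta_0>0$ such that
$$
\big|\theta(u,v)-L_t^2|u-v|^{2H_t}\big|\le S|u-v|^{2H_t+2\beta},\qquad u\le t\le v\le u+\Delta_0. \tag{1}
$$
Set $\mathcal X(H,L)=\bigcup_{\beta>0}\mathcal X_\beta(H,L)$. Definition 1 of Wang et al. (2023), which builds on Golovkine, Klutchnikoff and Patilea (2022), also requires sub-Gaussian increments. Our necessary conditions do not use this requirement and our constructions are Gaussian, so the results hold with or without it.

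The class is empty unless $H$ and $L$ are Hölder continuous with some exponent (Lemma A.1). We therefore assume this throughout, and write $\underline H=\min H$ and $\overline H=\max H$.

Let $\lambda_1\ge\lambda_2\ge\dots$ be the positive eigenvalues of the covariance operator $\Gamma$, followed by zeros if the rank is finite. Let $\psi_j$ be the eigenfunctions. The variance left unexplained by $n$ components is
$$R_n=\sum_{j>n}\lambda_j .$$

### 2.2 The envelope

With $x!$ denoting Euler's factorial function, define the local spectral density
$$f_t(\omega)=c_t\,\omega^{-2H_t-1},\qquad c_t=L_t^2\,(2H_t)!\,\sin(\pi H_t),\qquad\omega>0.$$
It is normalized so that
$$
V_t(r):=L_t^2r^{2H_t}=\frac2\pi\int_0^\infty(1-\cos\omega r)f_t(\omega)\,d\omega. \tag{2}
$$
For $x>0$, define a level $\tau(x)$ and cut-off frequencies $\xi_x(t)$ by
$$
f_t(\xi_x(t))=\tau(x)\quad\text{for all }t,\qquad \int_0^1\xi_x(t)\,dt=\pi x. \tag{3}
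$$
Thus $\tau$ is the decreasing rearrangement of $f_t(\omega)$ for the measure $dt\,d\omega/\pi$. The *envelope* is
$$
R^*(x)=\int_x^\infty\tau(y)\,dy=\frac{\tau(x)}{\pi}\int_0^1\frac{\xi_x(t)}{2H_t}\,dt. \tag{4}
$$
When $H$ is constant,
$$R^*(n)=\frac{(2H)!\,\sin(\pi H)}{2H\,\pi^{2H+1}}\Big(\int_0^1L_t^{2/(2H+1)}dt\Big)^{2H+1}n^{-2H}.$$
For $L\equiv1$, this is the leading term of the residual variance of fractional Brownian motion.

### 2.3 The algorithm

The following construction is the core of the sufficiency proof.

**Input.** The functions $H$ and $L$, and a target sequence $(\lambda_j)$.

**Step 1. Reference basis.** Take the eigenfunctions of a process in $\mathcal X(H,L)$ whose $k$-th eigenvalue is close to $\tau(k)$ (Lemma A.3). They will be cut into consecutive blocks.

**Step 2. Allocation.** Write $\lambda_j=\sum_bM_{jb}$, where $M_{jb}\ge0$ is the variance that component $j$ contributes to block $b$ (Lemma A.5). Each block should receive about its reference variance, from no more components than its dimension, and with no dominant contributor.

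**Step 3. Rotation.** Rotate each block by an independent, uniformly distributed orthogonal matrix. Give each nonzero $M_{jb}$ its own vector $\phi_{jb}$ of the rotated block $b$.

**Step 4. Output.** With independent standard normal $\zeta_j$, set
$$h_j=\sum_b\sqrt{M_{jb}}\,\phi_{jb},\qquad X=\sum_j\zeta_jh_j .$$

The $h_j$ are orthogonal and $\|h_j\|_2^2=\lambda_j$, so the spectrum is matched exactly. The work lies in showing that Step 2 is possible and that the output satisfies (1).

## 3 Theoretical properties

### 3.1 The admissible spectra

**Theorem 1.** *A nonincreasing, nonnegative sequence $(\lambda_j)$ is the eigenvalue sequence of a process in $\mathcal X(H,L)$ if and only if there is $\epsilon_0>0$ such that*
$$
n^{-1/\epsilon_0}\le R_n\le(1+n^{-\epsilon_0})R^*(n)\qquad\text{for all large }n. \tag{5}
$$
*In that case, let $\phi_1,\dots,\phi_{K_0}$ be any orthonormal Lipschitz functions, with $K_0\ge0$. The process can be chosen centered and Gaussian, with an injective covariance operator and with $\psi_j=\phi_j$ for $j\le K_0$.*

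The sequence $\lambda_j=\tau(j)$ satisfies (5), so the envelope is attained. The upper bound is achieved by a blockwise cosine projection that depends only on $H$, $L$ and $\beta$ (Lemma A.2).

**Corollary 1.** *Let $\lambda_j=\kappa(\pi j)^{-\nu}\{1+O(j^{-\delta})\}$ be nonincreasing, with $\kappa,\delta>0$ and $\nu>1$. This sequence occurs in $\mathcal X(H,L)$ if and only if either $\nu>2\underline H+1$, or*
$$\nu=2\underline H+1\quad\text{and}\quad\kappa^{1/\nu}\le\int_{\{t:\,H_t=\underline H\}}c_t^{1/\nu}\,dt .$$

Single eigenvalues can exceed $\tau(n)$. Theorem 1 tells by how much.

**Corollary 2.** *Every process in $\mathcal X(H,L)$ satisfies*
$$\limsup_{n\to\infty}\frac{\lambda_n}{\tau(n)}\le\Big(1+\frac1{2\underline H}\Big)^{2\underline H+1},$$
*and equality holds for some Gaussian process in the class.*

A process that attains the envelope has little freedom in its eigenfunctions.

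**Proposition 1.** *Let two processes in $\mathcal X(H,L)$ both satisfy $R_n/R^*(n)\to1$. If $P_n$ and $P_n'$ are the projections on their first $n$ eigenfunctions, then $\|P_n-P_n'\|_{\rm HS}^2=o(n)$, where $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm.*

### 3.2 The role of the remainder

In Theorem 1, as in the definition of the class, $\beta$ may depend on the process. Fixing $\beta$ limits the speed of decay. Put
$$p=1+\frac{4\underline H+1}{4\beta}.$$

**Theorem 2.** *(a) For every $X\in\mathcal X_\beta(H,L)$ there is $c>0$ such that, for all large $n$,*
$$R_n\ge c\,n^{-2\underline Hp}(\log n)^{-1/(2\beta)}.$$
*The logarithm can be omitted when $H$ is constant.*

*(b) Let $H$ and $L$ be constant. Some Gaussian process in $\mathcal X_\beta(H,L)$ has $R_n=O\{(n/\log n)^{-2Hp}\}$. The class contains a process with $\lambda_j=j^{-\nu+o(1)}$ if and only if*
$$
2H+1\le\nu\le2H+1+\frac{H(4H+1)}{2\beta}. \tag{6}
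$$

Hence no finite $\beta$ forces the relation $H=(\nu-1)/2$. For fixed $\beta$, Theorem 2 determines the decay exponents. It does not characterize the individual sequences.

## 4 Examples

**The Brownian spectrum.** By Corollary 1, the eigenvalues $\{\pi(j-1/2)\}^{-2}$ occur in $\mathcal X(H,L)$ exactly when $\underline H<1/2$, or when $\underline H=1/2$ and $\int_{\{H=1/2\}}L_t\,dt\ge1$. For instance, a Gaussian process with $H\equiv0.01$ can share all its eigenvalues, and its first thousand eigenfunctions, with Brownian motion.

**Eigenvalue gaps.** Every nonincreasing sequence with $j^{-K}\le\lambda_j\le\tau(j)$ for some $K$ and all large $j$ satisfies (5). One example is $\lambda_j=\tau(4^{i+1})$ for $4^i\le j<4^{i+1}$. So every class $\mathcal X(H,L)$ contains a process for which the gap hypothesis in Theorem 1 of Wang et al. (2023) fails at every index.

**Riemann's function.** With independent standard normal coefficients, let
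$$X_t=\sum_{j\ge1}j^{-1}\{\zeta_j\cos(2\pi j^2t)+\zeta_j'\sin(2\pi j^2t)\}.$$
The classical expansion $\sum_jj^{-2}(1-\cos2\pi j^2r)=\pi r^{1/2}+O(r^{3/2})$ (see Duistermaat, 1991) gives (1) with $H=1/4$ and $\beta=1/2$. The eigenvalues are the numbers $1/(2j^2)$, each taken twice. Thus $R_n$ has order $1/n$, which attains the bound of Theorem 2(a).

## A Appendix

The symbol $\lesssim$ denotes an inequality up to a constant factor. The letter $\epsilon$ denotes a positive exponent that may decrease from line to line. For $u<v$ we write $r=v-u$ and $\Delta g=g(u)-g(v)$. Estimates in $r$ hold as $r\to0$, uniformly over $u\le t\le v$.

### A.1 Local regularity and the envelope

**Lemma A.1.** *If $X$ satisfies (1), then $|H_s-H_t|\lesssim|s-t|^{2\beta}$ and $L$ is Hölder continuous. For every interval $I$ of sufficiently small length $\rho$,*
$$
|\theta(u,v)-V_t(|u-v|)|\lesssim\rho^{2H_t+2\beta},\qquad t,u,v\in I. \tag{7}
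$$

*Proof.* Applying (1) to the endpoints of $I$ gives $V_s(\rho)/V_t(\rho)=1+O(\rho^{2\beta})$ for $s,t\in I$. The same holds with $2\rho$, using a larger interval. Dividing the two estimates gives $H_s-H_t=O(\rho^{2\beta})$, and then $\log(L_s/L_t)=O(\rho^{2\beta}|\log\rho|)$. For $z\in[0,1]$,
$$V_u(z\rho)-V_t(z\rho)=\{V_u(\rho)-V_t(\rho)\}z^{2H_u}+V_t(\rho)\{z^{2H_u}-z^{2H_t}\}=O(\rho^{2H_t+2\beta}).$$
Combining this with (1) at the point $u$ proves (7). ∎

By differentiation of (3), and by (4), the ratios $-x\tau'(x)/\tau(x)$ and $x\tau(x)/R^*(x)$ are the harmonic means of $2H_t+1$ and $2H_t$ with weight $\xi_x(t)$. Hence
$$
2\underline H+1\le-\frac{x\tau'(x)}{\tau(x)}\le3,\qquad 2\underline H\le\frac{x\tau(x)}{R^*(x)}\le2. \tag{8}
$$
As $x\to\infty$, the weight concentrates where $H_t$ is close to $\underline H$, so both ratios tend to their lower bounds. Thus $\tau$ and $R^*$ are regularly varying with indices $-2\underline H-1$ and $-2\underline H$, and $\max_t\xi_x(t)=x^{1+o(1)}$.

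We also use the following consequence of monotonicity:
$$
\frac{R_n-R_{n+h}}h\le\lambda_n\le\frac{R_{n-h}-R_n}h,\qquad1\le h\le n. \tag{9}
$$

### A.2 Technical results

**Lemma A.2.** *There are orthogonal projections $\Pi_n$ of rank $n$, depending only on $H$, $L$ and $\beta$, such that every $X\in\mathcal X_\beta(H,L)$ satisfies*
$$R_n\le\mathbb E\|X-\Pi_nX\|_2^2\le\{1+O(n^{-\epsilon})\}R^*(n).$$

*Proof.* The first inequality is the optimality property of principal components.

Fix $t$, and consider a fractional Brownian motion with mean squared increments $V_t$. By (2), its coefficient on $\sqrt2\cos(\pi m\,\cdot)$, $m\ge1$, has variance $\int_0^\infty f_tq_m$, where
$$q_m(\omega)=\frac2\pi\Big|\int_0^1\cos(\pi ms)e^{i\omega s}ds\Big|^2\lesssim\frac{\omega^2}{(\omega+\pi m)^2}\min\{1,(\omega-\pi m)^{-2}\}.$$
By Plancherel's identity, $q_m$ is a probability density on $(0,\infty)$. The region $\omega<\pi m/2$ contributes $O(m^{-2H_t-2})$ to the variance. The rest of the region $|\omega-\pi m|>\sqrt m$ has mass $O(m^{-1/2})$, and there $f_t\lesssim f_t(\pi m)$. The variance is therefore at most $f_t(\pi m)\{1+O(m^{-1/2})\}$, uniformly in $t$. By scaling, the bound on an interval of length $\ell$ is $f_t(\pi m/\ell)\{1+O(m^{-1/2})\}$.

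Let $\eta=\min(\beta,1)/6$ and $\tau=\tau(n)$. Cut $[0,1]$ into $J=\lceil n^{1-\eta}\rceil$ cells of length $\ell=1/J$. On a closed cell $I$, let $t$ minimize $\xi_n$, and keep the first $k_I=\lceil\ell\xi_n(t)/\pi\rceil$ cosines, starting with the constant. For large $n$,
$$\sum_Ik_I\le n+J,\qquad k_I\le n^{2\eta},\qquad f_t(\pi k_I/\ell)\le\tau.$$

The kernel $K_I$ of this projection reproduces constants. The expected squared error on $I$ therefore equals $\frac12\iint K_I\theta$. Since $\iint|K_I|\le\ell\sqrt{k_I}$, estimate (7) shows that replacing $\theta$ by $V_t$ changes this error by at most a constant times
$$\sqrt{k_I}\,\ell^{2H_t+1+2\beta}\lesssim\tau\sqrt{k_I}\,k_I^3\ell^{2\beta}\le\tau\sqrt{k_I}.$$
After the replacement, the error is at most
$$\sum_{m\ge k_I}f_t(\pi m/\ell)\{1+O(m^{-1/2})\}\le\frac{\tau\ell\,\xi_n(t)}{2\pi H_t}+O(\tau\sqrt{k_I}).$$
The main terms add up to at most $\{1+O(\ell^{2\beta})\}R^*(n)$. The others add up to $O(\tau\sqrt{J(n+J)})$, which is $O(n^{-\eta/2}R^*(n))$ by (8).

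Finally, apply this construction with $n-\lceil n^{1-\eta}\rceil$ in place of $n$, enlarge the projection to rank $n$, and use (8). ∎

**Lemma A.3.** *Let $\phi_1,\dots,\phi_{K_0}$ be orthonormal and Lipschitz. Their orthogonal complement has an orthonormal basis of continuous functions $e_k$, with positive weights $\mu_k=\tau(k)\{1+O(k^{-\epsilon})\}$, such that*
$$
\sum_k\mu_k(\Delta e_k)^2=V_t(r)\{1+O(r^\epsilon)\},\qquad\sum_k\mu_k^2(\Delta e_k)^2\lesssim r^{2H_t+\epsilon}. \tag{10}
$$
*Moreover, for every $\delta\in(0,1]$ there is $\epsilon>0$ such that*
$$
\sum_kk^{-\delta}\mu_k(\Delta e_k)^2\lesssim r^{2H_t+\epsilon}. \tag{11}
$$

*Proof. Step 1: a process in the class.* Let $\gamma\le1$ be a Hölder exponent of $H$ and $L$. Put $E_l(t)=e^{2\pi ilt}$ and, for $l\ne0$, $a_l(t)=f_t(2\pi|l|)^{1/2}$. Let $\tilde a_l$ interpolate $a_l$ linearly on the grid of mesh $1/\lceil|l|^{1/2}\rceil$. For $|s-t|\le|l|^{-1/2}$,
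$$
|\tilde a_l(s)-a_l(t)|\lesssim|l|^{-\gamma/4}a_l(t),\qquad|\tilde a_l'(s)|\lesssim|l|^{1/2}a_l(t). \tag{12}
$$
Let $Y$ be the real centered Gaussian process with covariance
$$\Gamma_Y(s,t)=\sum_{l\ne0}\tilde a_l(s)\tilde a_l(t)E_l(s-t).$$
Its mean squared increment is $\sum|z_l|^2$, where $z_l=\Delta(\tilde a_lE_l)$. Put $z_l^0=a_l(t)\Delta E_l$. For $|l|\le r^{-3/2}$, (12) gives
$$|z_l-z_l^0|\lesssim a_l(t)\{|l|^{1/2}r+|l|^{-\gamma/4}\min(1,|l|r)\}.$$
The indices $|l|>r^{-3/2}$ contribute $O(r^{3H_t})$ to both $\sum|z_l|^2$ and $\sum|z_l^0|^2$, because $r^{H_u}$, $r^{H_v}$ and $r^{H_t}$ are comparable. Summing, we get $\sum|z_l-z_l^0|^2\lesssim r^{2H_t+\epsilon}$.

Next, $\sum|z_l^0|^2=4\sum_{l\ge1}f_t(2\pi l)(1-\cos2\pi lr)$ is a Riemann sum for (2). With $g(x)=x^{-2H_t-1}(1-\cos x)$ and $h=2\pi r$, its relative error is at most a constant times $\int_0^hg+h\int_h^\infty|g'|=O(r^\epsilon)$. Hence $Y\in\mathcal X(H,L)$.

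Since $\sum|l|^{\underline H}\tilde a_l(s)^2$ is bounded, the Cauchy–Schwarz inequality also gives
$$
\sup_s|\Gamma_Y(s,u)-\Gamma_Y(s,v)|^2\lesssim\sum_l|l|^{-\underline H}|z_l|^2\lesssim r^{2H_t+\epsilon}. \tag{13}
$$

*Step 2: $Y$ attains the envelope.* We have $\Gamma_Y=AA^*$, where $AE_l=\tilde a_lE_l$ and $AE_0=0$. Let $d_n(A)$ be the Hilbert–Schmidt distance from $A$ to the operators of rank at most $n$. The residual variance of $Y$ is $d_n(A)^2$.

Fix a small $\eta>0$, and put $l_0=n^{1-\eta}$ and $\tau=\tau(n)$. Define $A_1E_l=\mathbf 1\{|l|\ge l_0\}AE_l$. Then $d_n(A)\ge d_n(A_1)$.

Cut $[0,1]$ into $J=\lceil\sqrt n\rceil$ equal cells. In each closed cell $I$, choose $t_I$ maximizing $\int_0^\infty\min\{f_t(\omega),\tau\}\,d\omega$. Set $b_I(l)=a_l(t_I)$ for $|l|\ge l_0$, and $b_I(l)=0$ otherwise. Define $A_2E_l=\sum_Ib_I(l)\mathbf 1_IE_l$. By (12) and Hölder continuity,
$$\|A_1-A_2\|_{\rm HS}^2\lesssim\sum_{l\ge l_0}l^{-2\underline H-1}(l^{-\gamma/2}+J^{-2\gamma}\log^2l)\lesssim n^{-\gamma/4}\,l_0^{-2\underline H}.$$

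The functions $g_{I,k}=\sqrt J\,\mathbf 1_IE_{kJ}$, $k\in\mathbb Z$, form an orthonormal basis. Define the diagonal operator $A_3g_{I,k}=b_I(kJ)g_{I,k}$. On functions supported in $I$, the adjoint $A_2^*$ acts as the Fourier multiplier $b_I$. Also $|\langle g_{I,k},E_{kJ+s}\rangle|^2\le\min(J^{-1},Js^{-2})$. Therefore
$$\|A_2^*-A_3\|_{\rm HS}^2\le\sum_I\sum_{s\in\mathbb Z}\min(J^{-1},Js^{-2})\sum_k|b_I(kJ+s)-b_I(kJ)|^2.$$
The supremum and the total variation of $b_I$ are $O(l_0^{-\underline H-1/2})$, so the inner sum is $O\{l_0^{-2\underline H-1}(1+|s|/J)\}$. Summing the squares separately shows that it is also $O(nl_0^{-2\underline H-1})$. It follows that
$$\|A_2^*-A_3\|_{\rm HS}^2\lesssim J\,l_0^{-2\underline H-1}\log n.$$
Since $R^*(n)=n^{-2\underline H+o(1)}$, both squared errors are $O(n^{-\epsilon}R^*(n))$ when $\eta$ is small enough.

For the diagonal operator, comparison of sums and integrals gives
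$$
\begin{aligned}
d_n(A_3)^2&\ge\sum_{I,k}\min\{b_I(kJ)^2,\tau\}-n\tau\\
&\ge\frac1\pi\iint\min\{f_t(\omega),\tau\}\,d\omega\,dt-2\tau(J+l_0)-n\tau=R^*(n)-2\tau(J+l_0).
\end{aligned}
$$
The function $d_n$ is 1-Lipschitz and invariant under adjoints. Hence $d_n(A)^2\ge\{1-O(n^{-\epsilon})\}R^*(n)$.

*Step 3: conclusion.* Add to $Y$ the independent Gaussian series $\sum_{m\ge0}2^{-m}\zeta_m\cos(\pi mt)$, which makes the covariance injective. Then project the sum on the orthogonal complement of the $\phi_j$.

These operations change the root mean squared increments by $O(r)$, so the new process is in $\mathcal X(H,L)$. They preserve (13), with the $L^2$ norm in $s$ replacing the supremum, because the $\phi_j$ are Lipschitz. By the min–max principle, they preserve the lower bound of Step 2.

Let $(\mu_k,e_k)$ be the eigenpairs of the new process on the complement. By Lemma A.2, its residual variance is $\{1+O(n^{-\epsilon})\}R^*(n)$. Applying (9) with $h=\lfloor n^{1-\epsilon/2}\rfloor$ gives the asymptotics of $\mu_k$. Mercer's theorem and Parseval's identity give (10). Finally, $\mu_k\gtrsim k^{-3}$, so $k^{-\delta}\lesssim\mu_k^{\delta/3}$. Hölder's inequality between the two sums in (10) proves (11). ∎

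**Lemma A.4.** *Let $m_b,d_b>0$, $1\le b\le B$, with $d_b/m_b$ nondecreasing. Let $w$ be bounded, nonnegative and nondecreasing on $[0,m_1+\dots+m_B]$, and suppose that*
$$\int_0^{m_1+\dots+m_b}w\le d_1+\dots+d_b,\qquad1\le b\le B.$$
*Then, using at most $2B$ cuts, the interval can be partitioned into sets $F_b$ of length $m_b$ with $\int_{F_b}w\le d_b$.*

*Proof.* Take the largest $a\in[0,m_2+\dots+m_B]$ such that $\int_a^{a+m_1}w\le d_1$. It exists, since $a=0$ qualifies. Remove $F_1=[a,a+m_1]$ and close the gap. By induction, it suffices to check the hypothesis for the remaining function at each $x=m_2+\dots+m_b$.

If $x\le a$, then $w\le d_1/m_1$ on $[0,x)$. The integral is at most $xd_1/m_1\le d_2+\dots+d_b$.

If $x>a$, then maximality of $a$ gives $\int_{F_1}w=d_1$. The integral equals $\int_0^{x+m_1}w-d_1\le d_2+\dots+d_b$. ∎

**Lemma A.5.** *Assume (5). Then, for some $K$ and all large $n$,*
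$$
n^{-K}\le\lambda_n\lesssim\tau(n). \tag{14}
$$
*Put $d_b=(b+1)^5-b^5$. There is a nonnegative array $(M_{jb})_{j,b\ge1}$, with finitely many nonzero entries in each row and column, such that $\sum_bM_{jb}=\lambda_j$ and:*

1. *column $b$ has at most $d_b+O(b^3)$ nonzero entries;*
2. *$\sum_jM_{jb}=d_b\tau(b^5)\{1+O(b^{-\epsilon})\}$;*
3. *$\max_jM_{jb}\lesssim b^{-\epsilon}d_b\tau(b^5)$.*

*Proof.* We may assume $\epsilon_0\le1/2$. The upper bound in (14) follows from (8) and (9) with $h=\lfloor n/2\rfloor$. For a large fixed integer $N$, (5) and (8) give $R_{n^N}\le R_n/2$. Hence $n^N\lambda_n\ge R_n/2$, which proves the lower bound.

*Step 1: groups.* Partition the indices into consecutive groups, the group starting at $j$ having $\lceil j^{1/20}\rceil$ members. Call a group *good* if its largest eigenvalue is at most twice its smallest. By (14), only $O(\log n)$ groups starting before $n$ are bad.

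For $j$ in a bad group, put all of $\lambda_j$ in the column $b$ with $b^5\le j<(b+1)^5$. Column $b$ receives $O(b^{1/4}\log b)$ such entries, each of size $O(\tau(b^5))$. They are negligible in 1–3.

Represent each good group $G$ by an interval $I_G$ of length $\sum_{j\in G}\lambda_j$. Place these intervals in order, from right to left, so that they fill an interval $(0,\bar y]$. Let $w=|G|/|I_G|$ on $I_G$, and let $W(y)=\int_y^{\bar y}w$. The function $w$ is nondecreasing from right to left. If $y\in I_G$ and $n=\min G-1$ is large, then
$$
W(y)\le n+|G|,\qquad(2n)^{-K}\le y\le R_n. \tag{15}
$$
The lower bound on $y$ holds because a later good group starts before $2n$.

*Step 2: target masses.* The function $\widetilde R(x)=(1+x^{-\epsilon_0/2})R^*(x)$ is decreasing and convex. Put $y_b=\widetilde R(b^5)$ and $m_b=y_b-y_{b+1}$. Then $d_b/m_b$ is nondecreasing, and (8) gives $m_b=d_b\tau(b^5)\{1+O(b^{-\epsilon})\}$.

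Let $x=b^5$ be large and $x'=x-x^{1-\epsilon_0/2}/4$. By (8),
$$(1+x'^{-\epsilon_0})R^*(x')\le(1+2x^{-\epsilon_0})(x/x')^2R^*(x)<y_b.$$
By (5) and (15), the group containing $y_b$ therefore has $n<x'$. It follows that the unused capacity $g_b=b^5-W(y_b)$ satisfies
$$b^{5/2}\le g_b\le b^5\qquad\text{for all }b\ge b_*,$$
where $b_*\ge2$ is a large constant.

*Step 3: finite segments.* Let $b_0$ minimize $g_b$ over $b\ge b_*$, and let $b_{s+1}$ minimize it over $b>b_s$. Since $b_{s+1}^{5/2}\le g_{b_{s+1}}\le g_{b_s+1}$, we have $b_{s+1}\le(b_s+1)^2$. For $b\ge b_s$, the inequality $g_b\ge g_{b_s}$ reads
$$\int_{y_b}^{y_{b_s}}w\le d_{b_s}+\dots+d_{b-1}.$$
Apply Lemma A.4 to $(y_{b_{s+1}},y_{b_s}]$, read from right to left. It gives sets $F_b$, $b_s\le b<b_{s+1}$, of length $m_b$ and with $\int_{F_b}w\le d_b$. Put $F_1=(y_{b_0},\bar y]$, and $F_b=\emptyset$ for $1<b<b_0$. For $j$ in a good group $G$, define
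$$M_{jb}=\lambda_j\,|F_b\cap I_G|/|I_G|.$$
Each row has finitely many nonzero entries and sums to $\lambda_j$. For $b\ge b_0$, the entries from good groups in column $b$ sum to $m_b$. This proves 2.

*Step 4: counts and sizes.* Let $b_s\le b<b_{s+1}$. The groups whose intervals lie entirely in $F_b$ have at most $\int_{F_b}w\le d_b$ members in total. Any other contributing group contains a cut or an endpoint of the segment. There are $O(b_{s+1})=O(b^2)$ such groups. By Step 2 they start at indices $O(b_{s+1}^5)$, so each has $O(b^{1/2})$ members. This proves 1.

For every contributing group, (15) gives $(2n)^{-K}\le y_{b_s}\lesssim b^{-5\underline H}$. Hence $|G|\gtrsim b^\epsilon$. Since $G$ is good, $M_{jb}\le2m_b/|G|$. This proves 3. ∎

### A.3 Proofs of the main results

**Proof of Theorem 2(a).** Let $k=Nn$, with $N$ a large fixed integer. Put $\delta=k^{-p}$ and $\rho=(k+1)\delta$, and let
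$$U=\{t\in[0,1-\rho]:H_t\le\underline H+1/\log k\}.$$
By Lemma A.1, $|U|\gtrsim(\log k)^{-1/(2\beta)}$. If $H$ is constant, then $|U|\to1$.

For $t\in U$, consider the second differences
$$Z_i=X_{t+(i+1)\delta}-2X_{t+i\delta}+X_{t+(i-1)\delta},\qquad1\le i\le k,$$
and the matrix $G=(\mathbb EZ_iZ_j)/V_t(\delta)$. Its entries are linear combinations of values of $\theta$. If $\theta$ is replaced by $V_t$, the diagonal entries become $4-4^{H_t}$ and the others become $O(|i-j|^{2H_t-4})$. By (7), this replacement changes each entry by
$$O(k^{2H_t+2\beta}\delta^{2\beta})=O(k^{2H_t-2\underline H-1/2})=O(k^{-1/2}).$$
Thus $\operatorname{tr}G\ge c_1k$ and $\|G\|_{\rm HS}\le C_1\sqrt k$, with constants independent of $N$.

Let $P$ be the orthogonal projection of $L^2(\Omega)$ on the span of the constants and the first $n$ principal component scores. The function $\varrho(s)=\mathbb E(X_s-PX_s)^2$ has integral $R_n$. The quantity $\sum_i\mathbb E(PZ_i)^2/V_t(\delta)$ is at most the sum of the $n+1$ largest eigenvalues of $G$, hence at most $C_1\sqrt{(n+1)k}$. For large $N$, this is below $c_1k/2$. Consequently,
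$$k\delta^{2\underline H}\lesssim kV_t(\delta)\lesssim\sum_{i=1}^k\mathbb E(Z_i-PZ_i)^2\lesssim\sum_{i=0}^{k+1}\varrho(t+i\delta).$$
Integration over $t\in U$ gives $R_n\gtrsim|U|\,\delta^{2\underline H}$. ∎

**Proof of Theorem 1.** Necessity follows from Lemma A.2 and Theorem 2(a).

For sufficiency, set aside $\lambda_1,\dots,\lambda_{K_0}$ and the values $\lambda_{K_0+2^i}$, $i\ge1$. For large $n$, the tails of the remaining sequence lie between $\lambda_{2n}$ and $R_n$. By (14), this sequence still satisfies (5). Let $(M_{jb})$ be its array from Lemma A.5.

Let $n_b$ be one plus the larger of $d_b$ and the number of nonzero entries in column $b$. Then $n_b=d_b+O(b^3)$. Cut the basis of Lemma A.3 into consecutive blocks $B_b$ of sizes $n_b$. For $k\in B_b$ we have $k=b^5+O(b^4)$, and therefore
$$
\frac1{n_b}\sum_jM_{jb}=\mu_k\{1+O(k^{-\epsilon})\},\qquad\frac1{n_b}\max_jM_{jb}\lesssim k^{-\epsilon}\mu_k. \tag{16}
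$$
Define $\phi_{jb}$ and $h_j$ as in Section 2.3, and put $D(u,v)=\{\sum_j(\Delta h_j)^2\}^{1/2}$. In the next two steps, probabilities refer to the random rotations.

*Step 1: one pair of points.* Let $s_b=n_b^{-1}\sum_{k\in B_b}(\Delta e_k)^2$. The increments of the rotated functions in block $b$ form a vector $\sqrt{s_b}\,U_b$. Here the $U_b$ are independent, and $U_b$ is uniform on the sphere of radius $\sqrt{n_b}$ in $\mathbb R^{n_b}$. By (10), (11) and (16),
$$\mathbb ED^2=\sum_bs_b\sum_jM_{jb}=V_t(r)\{1+O(r^\epsilon)\}.$$
Moreover, $D$ is the norm of a linear map applied to $(U_b)_b$, and the rows of this map have disjoint supports. Its operator norm $\Lambda$ therefore satisfies, by (11) and (16),
$$\Lambda^2=\sup_j\sum_bM_{jb}s_b\lesssim r^{2H_t+\epsilon}.$$

We use the following standard fact (Ledoux, 2001, Chapters 3 and 5). Any finite product of these spheres, with all $n_b\ge2$, satisfies a Poincaré inequality with constant 2. Hence a 1-Lipschitz function $F$ has variance at most 2, and $\mathbb P(|F-\mathbb EF|>x)\le Ce^{-cx}$ with absolute constants.

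Apply this to the first $B$ blocks and let $B\to\infty$. The truncated sums converge in quadratic mean, so we obtain, for some $\epsilon>0$,
$$
\mathbb P\big\{|D(u,v)/\sqrt{V_u(r)}-1|>r^\epsilon\big\}\le C\exp(-cr^{-\epsilon}). \tag{17}
$$

*Step 2: all pairs.* Fix an integer $N\ge2/\underline H$. At level $i$, consider the pairs $u,v\in2^{-Ni}\mathbb Z\cap[0,1]$ with $2^{-i-2}\le r\le2^{-i+1}$. There are $O(4^{Ni})$ of them. By (17) and the Borel–Cantelli lemma, we can fix the rotations so that
$$
D(u,v)=\sqrt{V_u(r)}\,\{1+O(r^\epsilon)\} \tag{18}
$$
for all these pairs at all large levels.

These pairs include the neighbours in $2^{-i}\mathbb Z$. Dyadic chaining gives $D(u,v)\lesssim r^{\underline H}$ for all dyadic rationals. Each $h_j$ is continuous, so Fatou's lemma extends this bound to all $u$ and $v$.

For an arbitrary pair with $2^{-i-1}<r\le2^{-i}$, rounding to the grid $2^{-Ni}\mathbb Z$ now changes $D$ by $O(r^2)$. Since $H$ and $L$ are Hölder continuous, (18) extends to all pairs, and $V_u$ may be replaced by $V_t$.

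*Step 3: completing the basis.* Within the closed span of the $e_k$, the orthogonal complement of the $h_j$ has the following orthonormal basis. Take the unused rotated vectors and, for each $j$, an orthonormal basis of the complement of $h_j$ in the span of $(\phi_{jb})_b$.

Each of these vectors involves finitely many blocks. List them as $\chi_1,\chi_2,\dots$ in order of the last block involved. Every block has an unused vector, so $\chi_i$ lies in the span of the first $i$ blocks. By (10) and $\mu_k\gtrsim k^{-3}$,
$$(\Delta\chi_i)^2\le\sum_{k\le Ci^5}(\Delta e_k)^2\lesssim i^{30}r^{2H_t+\epsilon}.$$
With independent standard normal coefficients, define
$$X=\sum_j\zeta_jh_j+\sum_{j\le K_0}\sqrt{\lambda_j}\,\zeta_j'\phi_j+\sum_{i\ge1}\sqrt{\lambda_{K_0+2^i}}\,\zeta_i''\chi_i .$$
Since $\lambda_{K_0+2^i}\lesssim2^{-i}$, the last two sums add $O(r^{2H_t+\epsilon})$ to the mean squared increments. The variance of $X_t$ is integrable in $t$. It is thus finite at one point, and then at every point by the increment bounds. So $X$ is well defined and satisfies (1) for some $\beta>0$.

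The functions $h_j/\|h_j\|_2$, $\phi_j$ and $\chi_i$ form an orthonormal basis of $L^2[0,1]$. They diagonalize the covariance with exactly the prescribed eigenvalues. ∎

**Proof of Corollary 1.** If $\nu\ne2\underline H+1$, use Theorem 1 and $R^*(n)=n^{-2\underline H+o(1)}$. If $\nu=2\underline H+1$, then (3) gives
$$\pi x\,\tau(x)^{1/\nu}=\int_0^1c_t^{1/(2H_t+1)}\,\tau(x)^{1/\nu-1/(2H_t+1)}\,dt.$$
The right side decreases to $I=\int_{\{H=\underline H\}}c_t^{1/\nu}dt$. Put $Q_n=\int_n^\infty(\pi x)^{-\nu}dx$. Then $R^*(n)/Q_n$ is at least $I^\nu$ and tends to $I^\nu$, while $R_n/Q_n=\kappa+O(n^{-\epsilon})$. So (5) holds exactly when $\kappa\le I^\nu$. ∎

**Proof of Corollary 2.** Let $a=1+1/(2\underline H)$ and $m=\lfloor n/a\rfloor$. By (5) and regular variation,
$$\lambda_n\le\frac{R_m}{n-m}\le\{1+o(1)\}\tau(m)=\{a^{2\underline H+1}+o(1)\}\tau(n).$$

For sharpness, let $\ell_i$ be the tangent to the convex function $R^*$ at $x_i=4^{2^i}$. Put $R=\sup_i\ell_i$ and $\lambda_j=R(j-1)-R(j)$. This sequence is nonincreasing, and $R^*(n^2)\le R_n\le R^*(n)$ for large $n$. So Theorem 1 applies.

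Fix $y\in(1,a)$. On $[x_i,yx_i]$ we have $\ell_i\gtrsim R^*(x_i)$. There, the earlier tangents lie below $\ell_i$, and the later ones are at most $CR^*(x_{i+1})=o(R^*(x_i))$. Hence $\lambda_n=\tau(x_i)$ for $n=\lfloor yx_i\rfloor$ and large $i$. Along this subsequence, $\lambda_n/\tau(n)\to y^{2\underline H+1}$. Let $y\uparrow a$. ∎

**Proof of Proposition 1.** Take a value of $\beta$ valid for both processes, and let $\Pi_n$ be as in Lemma A.2. For either process, put $\pi_j=\|\Pi_n\psi_j\|_2^2$. Since $\sum_j\pi_j\le n$,
$$\sum_{j\le n}(\lambda_j-\lambda_n)(1-\pi_j)\le\operatorname{tr}\{\Gamma(I-\Pi_n)\}-R_n=o(n\tau(n)).$$
Applying (9) with $h=\lfloor\delta n\rfloor$ and letting $\delta\downarrow0$ gives $\lambda_n/\tau(n)\to1$. So, for fixed $\delta>0$ and large $n$, we have $\lambda_j-\lambda_n\ge\delta\tau(n)/2$ whenever $j\le(1-\delta)n$. It follows that
$$\|P_n-\Pi_n\|_{\rm HS}^2=2\sum_{j\le n}(1-\pi_j)\le2\delta n+o(n).$$
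As $\delta$ is arbitrary, the triangle inequality finishes the proof. ∎

**Proof of Theorem 2(b).** Let $\sigma(d\omega)=\pi^{-1}f(\omega)\,d\omega$. We replace $\sigma$ by a measure $\sigma'$, and take the centered Gaussian process with $X_0=0$ and
$$\theta(u,v)=2\int(1-\cos\omega r)\,\sigma'(d\omega).$$
Keep $\sigma'=\sigma$ on $(0,2)$. For $i\ge1$, cut $[2^i,2^{i+1}]$ into $n_i=\lceil i2^{i/p}\rceil$ equal bands. Each band $B$ has width at most $w_i=2^{i(1-1/p)}$ and mass $\sigma(B)\lesssim2^{-2Hi}/n_i$.

Fix an integer $q>2H+2\beta$. The positive measures on the closed band $B$ having the same moments of orders $0,\dots,q-1$ as $\sigma|_B$ form a metrizable compact convex set. Its extreme points are supported on at most $q$ points. Indeed, a measure with a larger support can be perturbed in both directions by a bounded density that annihilates these moments.

By Choquet's theorem (Phelps, 2001), every point of a metrizable compact convex set is the barycenter of a probability on its extreme points. So there are independent random measures $\sigma_B'$, with at most $q$ atoms and these same moments, whose expectations are $\sigma|_B$. Put
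$$Z_B(r)=\min(1,rw_i)^{-q}\int\cos(\omega r)\,d(\sigma_B'-\sigma|_B),\qquad0<r\le1.$$
These variables are centered. Taylor's formula in $\omega$, with integral remainder, shows that $|Z_B|\le2\sigma(B)$ and that $Z_B$ has Lipschitz constant $O(2^i\sigma(B))$.

Apply Hoeffding's inequality and a union bound on a grid of mesh $4^{-i}$. For each $i$, this yields a realization such that
$$\sup_{0<r\le1}\Big|\sum_BZ_B(r)\Big|\lesssim2^{-2Hi}\big(\sqrt{i/n_i}+2^{-i}\big)\lesssim2^{-i\{2H+1/(2p)\}}=w_i^{-2H-2\beta}.$$
The last equality is the definition of $p$. With these realizations, (2) gives
$$|\theta(u,v)-L^2r^{2H}|\lesssim\sum_iw_i^{-2H-2\beta}\min(1,rw_i)^q\lesssim r^{2H+2\beta}.$$
Hence $X\in\mathcal X_\beta(H,L)$.

The first $i$ octaves contribute a process of rank $O(i2^{i/p})$. The higher octaves contribute variance $O(2^{-2Hi})$. The part with frequencies below 2 is approximated by its Taylor polynomial of degree $i$ with mean squared error $O\{(2^i/i!)^2\}$. Therefore $R_n\lesssim(n/\log n)^{-2Hp}$.

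Together with part (a), this gives $R_n=n^{-2Hp+o(1)}$. For any $\delta>0$ and $n'=\lceil n^{1+\delta}\rceil$, we have $\lambda_{2n}\le R_n/n$ and $n'\lambda_n\ge R_n-R_{n'}$. Thus $\lambda_n=n^{-1-2Hp+o(1)}$, and $1+2Hp$ is the right endpoint in (6).

Every interior point of (6) is the right endpoint for some $\beta'>\beta$, and $\mathcal X_{\beta'}\subset\mathcal X_\beta$. Fractional Brownian motion multiplied by $L$ belongs to every $\mathcal X_{\beta'}$, so part (a) and Lemma A.2 show that it gives the left endpoint. Finally, (14) and part (a) exclude all exponents outside (6). ∎

## References

Alon, N. (2009). Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.* 18, 3–15.

Assouad, P. (1983). Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France* 111, 429–448.

Bronski, J. C. (2003). Small ball constants and tight eigenvalue asymptotics for fractional Brownian motions. *J. Theoret. Probab.* 16, 87–100.

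Chan, N. N. and Li, K.-H. (1983). Diagonal elements and eigenvalues of a symmetric matrix. *J. Math. Anal. Appl.* 91, 562–566.

Chigansky, P. and Kleptsyna, M. (2018). Exact asymptotics in eigenproblems for fractional Brownian covariance operators. *Stochastic Process. Appl.* 128, 2007–2059.

Duistermaat, J. J. (1991). Selfsimilarity of "Riemann's nondifferentiable function". *Nieuw Arch. Wisk.* 9, 303–337.

Golovkine, S., Klutchnikoff, N. and Patilea, V. (2022). Learning the smoothness of noisy curves with application to online curve estimation. *Electron. J. Stat.* 16, 1485–1560.

Hall, P. and Horowitz, J. L. (2007). Methodology and convergence rates for functional linear regression. *Ann. Statist.* 35, 70–91.

Hashorva, E., Lifshits, M. and Seleznjev, O. (2015). Approximation of a random process with variable smoothness. In *Mathematical Statistics and Limit Theorems*. Springer.

Johnson, W. B. and Lindenstrauss, J. (1984). Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* 26, 189–206.

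Kaftal, V. and Weiss, G. (2010). An infinite dimensional Schur–Horn theorem and majorization theory. *J. Funct. Anal.* 259, 3115–3162.

Kahane, J.-P. (1981). Hélices et quasi-hélices. *Adv. Math. Suppl. Stud.* 7B, 417–433.

Karol, A. I. and Nazarov, A. I. (2021). Spectral analysis for some multifractional Gaussian processes. *Russ. J. Math. Phys.* 28. arXiv:2009.12272.

Kühn, T. (1987). Eigenvalues of integral operators generated by positive definite Hölder continuous kernels on metric compacta. *Indag. Math.* 49, 51–61.

Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. American Mathematical Society.

Phelps, R. R. (2001). *Lectures on Choquet's Theorem*, 2nd ed. Springer.

Reade, J. B. (1983). Eigenvalues of Lipschitz kernels. *Math. Proc. Cambridge Philos. Soc.* 93, 135–140.

Ritter, K., Wasilkowski, G. W. and Woźniakowski, H. (1995). Multivariate integration and approximation for random fields satisfying Sacks–Ylvisaker conditions. *Ann. Appl. Probab.* 5, 518–540.

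Talagrand, M. (1992). Approximating a helix in finitely many dimensions. *Ann. Inst. H. Poincaré Probab. Statist.* 28, 355–363.

Wang, S. G. W., Patilea, V. and Klutchnikoff, N. (2023). Adaptive functional principal components analysis. arXiv:2306.16091, version of October 2024.

Welch, L. R. (1974). Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inform. Theory* 20, 397–399.

Zhou, H., Wei, D. and Yao, F. (2022). Theory of functional principal component analysis for discretely observed data. arXiv:2209.08768.
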